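# Sharp Recovery Conditions for Nonconvex $\ell_q$-analysis Minimization at Every Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_q$-analysis minimization ($0<q\le1$) estimates a vector that becomes sparse after an analysis operator is applied. Zhang, Qian and Zhang gave a restricted isometry condition for its success, which becomes void once the condition number $\kappa$ of the operator is too large. We give conditions of order about $tk$, where $k$ is the sparsity, that apply for every $\kappa$. They are strictly weaker than theirs unless $q=\kappa=1$, and they are the same with and without noise. Matching counterexamples show that they are optimal for all $q$ and $\kappa$ when $t\ge3$. When $2\le t<3$, they are optimal for all $\kappa$ if $q\le1/2$ or $q\ge2/t$. For all $t\ge2$, the critical constant $\delta$ satisfies $\delta/(1-\delta)\asymp(t-1)^{2/q-1}/(q\kappa^2)$ with absolute constants. This quantifies how much nonconvexity is needed to compensate for ill-conditioning.

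## 1 Introduction

Many estimation problems in statistics and signal processing start from the linear model
$$y=X\beta+w,\tag{1}$$
with unknown $\beta\in\mathbb R^d$, design matrix $X\in\mathbb R^{m\times d}$ and noise $w$. In structured sparse learning one assumes that $D\beta$ is nearly $k$-sparse for a known operator $D\in\mathbb R^{n\times d}$. A natural estimator is the $\ell_q$-analysis minimization
$$\min_\beta\|D\beta\|_q^q\quad\text{s.t.}\quad\|y-X\beta\|_2\le\epsilon .\tag{2}$$

Zhang, Qian and Zhang (2015) studied (2) for operators of full column rank and condition number $\kappa$. Write the order of their restricted isometry constant as $tk$, with $t>1$. Their condition for exact recovery then rearranges to
$$\frac{1+\delta_{tk}}{1-\delta_{tk}}<\frac{(\sqrt u+\sqrt{u+1})^2}{\kappa^2},\qquad u=(t-1)^{2/q-1}.\tag{3}$$
In the noisy case they need (3) with the smaller number $4^{1-1/q}u$ in place of $u$. At order $2k$, no matrix satisfies (3) when $\kappa\ge1+\sqrt2$, and decreasing $q$ does not help.

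This paper determines the actual dependence on $q$, $t$ and $\kappa$. The contributions are as follows.

- We prove exact and stable recovery under conditions that put no upper bound on $\kappa$. They strictly improve (3) unless $q=\kappa=1$.
- We prove that these conditions are optimal for every $\kappa\ge1$, $t\ge2$ and $0<q\le1$, except possibly when $2\le t<3$ and $1/2<q<2/t$. In that region we determine the threshold up to an absolute factor.
- We find how small $q$ must be for a given $\kappa$. The critical exponent is of order $\kappa^{-2}$ at $t=2$, and of order $1/\log\kappa$ for each $t>2$.

### 1.1 Related Work

For $D=I$ and $q=1$, Cai and Zhang (2014) proved that $\delta_{tk}<\sqrt{(t-1)/t}$ is sharp for $t\ge4/3$. Song and Xia (2014) adapted their argument to $q<1$ and obtained (3) with $\kappa=1$. Davies and Gribonval (2009) built counterexamples for $\ell_q$ minimization from matrices with a one-dimensional null space. Zhang and Li (2019) found the sharp bound on $\delta_{2k}$ for every $q$, and Chen and Wan (2019) treated $1<t\le2$.

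Candès et al. (2011) introduced the D-RIP for tight frames. Zhang and Li (2015) extended the Cai–Zhang bound to that setting, and Li and Lin (2014) considered $q<1$. All these results concern $\kappa=1$. There our threshold agrees with the sharp bounds of Cai and Zhang and of Zhang and Li, and we claim no novelty for those cases.

Less is known for $\kappa>1$. Liu, Mi and Li (2012) treat $q=1$ under conditions that involve orders larger than $\kappa^2k$. Lin and Li (2016) treat all $q$ under a different hypothesis, a restricted $q$-isometry property. They also raise the problem of relating the RIP adapted to the canonical dual frame more tightly to the null space property. That RIP is the one used here. We know of no published sharp threshold for $\kappa>1$.

Our proofs borrow three ideas. Averaging over sparse vectors comes from Cai and Zhang, and combining it with Hölder's inequality for $q<1$ comes from Zhang and Li (2019). The sparse vectors are generated by pivotal sampling (Deville and Tillé, 1998; Srinivasan, 2001). The counterexamples extend those of Davies and Gribonval. The new step is a reduction of the joint worst case over $X$ and $D$ to a problem about $2\times2$ matrices.

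## 2 Preliminaries

Throughout, $D$ has full column rank and $\sigma_{\max}(D)/\sigma_{\min}(D)\le\kappa$. Its pseudoinverse is $D^+$. For an index set $T$, the vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere. We write $\sigma_k(z)_q=\min_{\|v\|_0\le k}\|z-v\|_q$.

**Definition 1.** For an integer $s$, let $\mathcal A_s=\{D^+v:\|v\|_0\le s\}$. The constant $\delta_s$ is the least $\delta\ge0$ such that
$$(1-\delta)\|x\|_2^2\le\|Xx\|_2^2\le(1+\delta)\|x\|_2^2\qquad\text{for all }x\in\mathcal A_s.$$

For tight frames this is the D-RIP. Zhang, Qian and Zhang print the set as $\{Dv\}$, but their proofs apply the inequality to vectors $D^+v$, as the dimensions require.

We now define the thresholds. Fix $0<q\le1$, $t>1$ and $\kappa\ge1$. For $0<\rho<1$ and $\psi\in\mathbb R$, put
$$r=1-\frac1t,\qquad B_\rho=\Big(\frac\rho{t-1}\Big)^{2/q-1},\qquad\varphi=\arctan\sqrt{B_\rho},\qquad g(x)=\kappa^{-2}\cos^2x+\sin^2x,$$
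and
$$F(\rho,\psi)=\frac{g(\varphi-\psi)}{\sin^2\varphi}\Big(\frac\rho{1-\rho}+\kappa^2g(\psi)\Big),\qquad\Gamma_0=\min_{\rho,\psi}F(\rho,\psi).\tag{4}$$
The minimum exists, since $F$ is $\pi$-periodic in $\psi$ and tends to infinity uniformly as $\rho\to0$ or $\rho\to1$.

For $t\ge2$, let $\Gamma_1$ be the infimum of all $\gamma$ for which some $(\rho,\psi)$ satisfies both $F(\rho,\psi)\le\gamma$ and
$$g\Big(\frac\pi2-\psi\Big)+\frac r\rho-1\le\gamma\Big(\frac{\cos^2\varphi}{\kappa^2g(\varphi-\psi)}+\frac r\rho-1\Big).\tag{5}$$
Thus $\Gamma_0\le\Gamma_1$, and both depend only on $(q,t,\kappa)$.

## 3 Main Results

All proofs are in the appendix.

### 3.1 Exact Recovery in Noiseless Case

**Theorem 1.** Let $k,s$ be positive integers, and consider either of the following settings:

- **(a)** $s\ge tk$ and $\Gamma=\Gamma_0$;
- **(b)** $s\ge tk+1$, $q\ge\max\{2/3,2/t\}$ and $\Gamma=\Gamma_1$.

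Assume that
$$\delta_s<\frac{\Gamma-1}{\Gamma+1}.\tag{6}$$
Then every $\beta$ with $\|D\beta\|_0\le k$ is the unique minimizer of (2) with $y=X\beta$ and $\epsilon=0$.

The next theorem gives the matching counterexamples.

**Theorem 2.** Let $t\ge2$ and $\kappa\ge1$. Take either $\Gamma=\Gamma_1$, or $\Gamma=\Gamma_0$ together with the assumption
$$q\le\tfrac12\qquad\text{or}\qquad\big(t\ge3\ \text{ and }\ q\le1-\tfrac1t\big).\tag{7}$$
Let $(\Gamma-1)/(\Gamma+1)<\delta<1$. For every sufficiently large $k$ there are an invertible $D$ of condition number $\kappa$, a matrix $X$ with $\delta_{\lceil tk\rceil+1}\le\delta$, and a vector $\beta$ with $\|D\beta\|_0=k$, such that $\beta$ does not minimize (2) with $y=X\beta$ and $\epsilon=0$.

Let $\delta^*(q,t,\kappa)$ be the supremum of all $\delta$ such that $\delta_{\lceil tk\rceil+1}\le\delta$ guarantees exact recovery for all $k$, all $X$ and all $D$ of condition number at most $\kappa$.

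**Corollary 1.** For every $\kappa\ge1$ and $t\ge2$,
$$\delta^*(q,t,\kappa)=\begin{cases}(\Gamma_0-1)/(\Gamma_0+1)&\text{if (7) holds},\\[2pt](\Gamma_1-1)/(\Gamma_1+1)&\text{if }q\ge\max\{2/3,2/t\}.\end{cases}$$
For $t\ge3$ these two cases cover every $q\in(0,1]$.

Table 1 compares the bounds for $q=1/2$. Its entries are rounded numerical values and are not used in the proofs. A dash means that the condition cannot be satisfied.

**Table 1: Upper bounds on the isometry constant for $q=1/2$**

| Order | Condition | $\kappa=1$ | $\kappa=2$ | $\kappa=3$ | $\kappa=10$ |
|---|---|---|---|---|---|
| $2k$ | (3) | 0.71 | 0.19 | – | – |
| $2k$ | (6), optimal | 0.86 | 0.59 | 0.38 | 0.04 |
| $3k$ | (3) | 0.94 | 0.79 | 0.58 | – |
| $3k$ | (6), optimal | 0.98 | 0.91 | 0.81 | 0.25 |

### 3.2 Stable Recovery in Noisy Case

Noise and approximate sparsity require no strengthening of (6).

**Theorem 3.** Assume (6) in setting (a) or (b). Let $y=X\beta^*+w$ with $\|w\|_2\le\epsilon$, and fix any $c$ with $1<c<\sqrt{\Gamma(1-\delta_s)/(1+\delta_s)}$. Every minimizer $\hat\beta$ of (2) satisfies
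$$\|\hat\beta-\beta^*\|_2\le c_1\epsilon+\frac{\sqrt2\,c_2^{1/q}}{\sigma_{\min}(D)}\,\frac{\sigma_k(D\beta^*)_q}{k^{1/q-1/2}},$$
$$\|D\hat\beta-D\beta^*\|_q^q\le2k^{1-q/2}\big(c_1\sigma_{\max}(D)\,\epsilon\big)^q+2c_2\,\sigma_k(D\beta^*)_q^q,$$
where
$$c_1=\frac{2(c+\sqrt\Gamma)}{\sqrt{\Gamma(1-\delta_s)}-c\sqrt{1+\delta_s}},\qquad c_2=\frac2{1-c^{-q}}.$$

These bounds imply exact recovery when $\epsilon=0$ and $D\beta^*$ is $k$-sparse. Hence the thresholds of Corollary 1 are also optimal for stable recovery.

### 3.3 Benefits of Nonconvex $\ell_q$-analysis Minimization

The following estimates make the thresholds easy to use.

**Theorem 4.** Let $u=(t-1)^{2/q-1}$.

1. For $t>1$, we have $\Gamma_0\ge\kappa^{-2}(\sqrt u+\sqrt{u+1})^2$, with strict inequality unless $q=\kappa=1$.
2. For $t>1$, we have $\Gamma_0\ge1+u/(q\kappa^2)$. For $t\ge2$, we have $\Gamma_1\le1+8u/(q\kappa^2)$.
3. For $q=1$ and $t\ge2$, we have $\Gamma_0<\Gamma_1$ for all sufficiently large $\kappa$.

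Part 1 shows that (6) improves (3). Part 3 shows that the second threshold is needed. Part 2, together with Theorems 1 and 2, gives the next result.

**Corollary 2.** Let $t\ge2$, $0<q\le1$, $\kappa\ge1$ and $0<\delta<1$. The condition $\delta_{\lceil tk\rceil}\le\delta$ guarantees recovery if
$$\frac\delta{1-\delta}<\frac{(t-1)^{2/q-1}}{2q\kappa^2}.$$
For large $k$, it does not guarantee recovery if the left side exceeds eight times the right side.

At order $2k$, every $q<(1-\delta)/(2\delta\kappa^2)$ therefore succeeds, while any $q>4(1-\delta)/(\delta\kappa^2)$ can fail. For fixed $t>2$ and $\delta$, the transition occurs at
$$q=(1+o(1))\frac{\log(t-1)}{\log\kappa}\qquad(\kappa\to\infty).$$
In both cases a nonconvex penalty compensates for any condition number at a fixed isometry constant. The convex program needs $\delta=O(t/\kappa^2)$ in the worst case.

## 4 Conclusion

We have found the optimal restricted isometry threshold for $\ell_q$-analysis minimization as a function of the exponent, the order and the condition number, in the range of Corollary 1. Optimality refers to the worst operator with a given condition number and to large $k$, and the guarantees concern global minimizers. For $2\le t<3$ and $1/2<q<2/t$, we only show that the critical value of $(1+\delta)/(1-\delta)$ lies in $[\Gamma_0,\Gamma_1]$. For $1<t<2$, we improve (3) but do not claim optimality.

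# Appendix

**Notations.** For a symmetric matrix $H$, write $H[v]=v^THv$. The symbol $\preceq$ denotes the semidefinite order, and $\le$ between vectors is entrywise. For a number $\gamma>1$, put $\theta=1/\gamma$. We also use
$$\eta=\kappa^{-2},\qquad\nu=\frac{2-2q}{2-q},\qquad\mathbf 1=(1,1)^T,\qquad f=(1,-1)^T,\qquad E=\operatorname{diag}(0,1).$$
A symmetric $2\times2$ matrix that annihilates $\mathbf 1$ is a multiple of $ff^T$.

## A The Proof of Theorem 1

Lemmas 1 and 2 compress a failure of recovery into inequalities between $2\times2$ matrices. Lemmas 3 and 4 solve these inequalities, and Lemma 5 combines the two steps.

**Lemma 1** (pivotal sampling). For $\pi\in[0,1]^n$ there is a random $\chi\in\{0,1\}^n$ with $\mathbb E\chi=\pi$ and $\sum\chi_j\le\lceil\sum\pi_j\rceil$, whose covariance is a finite sum of matrices $vv^T$ with $\|v\|_0\le2$.

*Proof.* While two coordinates $i,j$ are fractional, move along $e_i-e_j$ or its negative until one of them reaches $0$ or $1$. Choose the direction at random so that the step has mean zero. If a single fractional coordinate remains, round it without bias. This is a finite martingale with 2-sparse increments, and the covariances of its increments add. ∎

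**Lemma 2.** In setting (a) or (b), suppose that $\|z\|_0>s$, $|T|\le k$ and $\|z_{T^c}\|_q\le k^{1/q-1/2}\|z_T\|_2$. Discard the zero coordinates of $z$. There are random $\vartheta_j\in[0,1]$ and $\pi_j\in(0,1]$ with the following properties.

1. Always $\sum\pi_j\le s$, and $\pi_j=1$ whenever $\vartheta_j<1$.
2. The numbers
$$A=\mathbb E\sum(1-\vartheta_j)z_j^2,\qquad B=\mathbb E\sum\vartheta_jz_j^2,\qquad N=\mathbb E\sum\vartheta_jz_j^2/\pi_j$$
are positive and satisfy $(t-1)N\le A^{1-\nu}B^\nu$.
3. In setting (b), each outcome admits $\pi'_j\in[0,1]$, positive whenever $\vartheta_j>0$, such that
$$\sum\pi'_j\le s,\qquad\sum_{\vartheta_j>0}\vartheta_j^2z_j^2/\pi'_j\le r\sum\vartheta_jz_j^2/\pi_j .$$

*Proof.* On $T$ take $\vartheta_j=0$ and $\pi_j=1$, so that $A\ge\|z_T\|_2^2>0$. From now on, indices range over $T^c$. There are more than $\ell=(t-1)k$ of them. We can therefore scale $z$ so that the numbers $x_j=\min\{1,|z_j|\}$ sum to $\ell$. Note that $\sum x_j^q\le k^{1-q/2}A^{q/2}$.

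We will arrange that, for some $\zeta_j\in(0,1]$,
$$\mathbb E[\vartheta_jz_j^2]=\zeta_jx_j^2,\qquad\mathbb E[\vartheta_jz_j^2/\pi_j]\le(2\zeta_j^{\nu/2}-1)x_j.\tag{8}$$
This gives property 2. Indeed, with $S=\sum\zeta_j^{\nu/2}x_j$ we have $N\le2S-\ell\le S^2/\ell$, and Hölder's inequality gives
$$S^2\le\Big(\sum x_j^q\Big)^{2/(2-q)}\Big(\sum\zeta_jx_j^2\Big)^\nu\le kA^{1-\nu}B^\nu .$$

*Setting (a).* Take $\pi_j=x_j$, $\vartheta_j=x_j^2/z_j^2$ and $\zeta_j=1$. Property 1 and (8) are immediate.

*Setting (b).* Put $r_0=1-q/2$. Then $1/2\le r_0\le r$, $\nu\le1/2$ and $(1-r_0)/r_0=1-\nu$. If $x_j\le r_0$, use the choice of setting (a). For the other indices put
$$p_j=\frac{x_j-r_0}{1-r_0},\qquad\zeta_j=\max\{1-p_j,\tfrac12\}.$$
Use Lemma 1 to draw a subset $J$ of these indices with inclusion probabilities $p_j$, and set
$$(\pi_j,\vartheta_j)=\begin{cases}(r_0,\,1),&j\notin J,\\[2pt]\Big(1,\ \big(1-\frac{1-\zeta_j}{p_j}\big)\frac{x_j^2}{z_j^2}\Big),&j\in J.\end{cases}$$
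On $J$ we have $0\le\vartheta_j\le1/2$. Moreover
$$\sum\pi_j=\ell+(1-r_0)\Big(|J|-\sum p_j\Big)\le\ell+\tfrac12,$$
which gives property 1.

If $p_j<1$, then $x_j=|z_j|$. Direct substitution therefore gives the first part of (8), and also
$$\mathbb E[\vartheta_jz_j^2/\pi_j]=x_jh_j,\qquad h_j=x_j\Big(\zeta_j+\frac{1-x_j}{r_0}\Big).$$
For $p_j\le1/2$,
$$h_j=1-\nu p_j-(1-\nu)p_j^2\le1-\nu(p_j+p_j^2)\le1+\nu\log(1-p_j)\le2\zeta_j^{\nu/2}-1 .$$
For $p_j\ge1/2$ we have $\zeta_j=1/2$, and $h_j$ decreases in $x_j$ because $x_j\ge(1+r_0)/2$. So the bound persists, and (8) holds.

For property 3, take $\pi'_j=\min\{1,\pi_j/r\}$ off $T$ and $\pi'_j=0$ on $T$. The sum is at most $(\ell+\frac12)/r\le tk+1$. The required inequality holds term by term, since $\pi_j\le r$ off $J$ and $\vartheta_j\le r$ on $J$. ∎

**Definition 2.** A *model* for $\gamma$ consists of numbers $A,B,N>0$ and $2\times2$ matrices $Q,R\succeq0$ such that

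- (M1) $(t-1)N\le A^{1-\nu}B^\nu$;
- (M2) $R\preceq(1-\eta)\operatorname{diag}(A,B)$;
- (M3) $Q+R\preceq\operatorname{diag}(A,N)$;
- (M4) $(R+(1-\theta)Q)\mathbf 1\ge(A,B)^T$.

The model is *strong* if it also satisfies

- (M5) $Q_{22}+R_{22}\le rN$.

We record a basic computation. Given $A>0$, $0<B<N$ and a $2\times2$ matrix $G\succ0$, put
$$\xi=G\mathbf 1,\quad C=G[\mathbf 1],\quad\lambda=\frac{\det G}C,\quad Q=\frac{\xi\xi^T}{(1-\theta)C},\quad R=\operatorname{diag}(A,B)-G.\tag{9}$$
Then (M4) is an equality, $G=\lambda ff^T+\xi\xi^T/C$, and
$$\operatorname{diag}(A,N)-Q-R=\lambda ff^T+(N-B)E-\frac{\xi\xi^T}{(\gamma-1)C}.$$
Since $\xi=\xi_1f+C(0,1)^T$, conditions (M3) and (M5) are respectively equivalent to
$$\gamma\ge1+\frac{\xi_1^2}{\det G}+\frac C{N-B},\tag{10}$$
$$\xi_2^2/C\le(\gamma-1)(\lambda+rN-B).\tag{11}$$

The *standard data* of $(\rho,\psi)$ are defined as follows. Take $A=1$, $B=B_\rho$ and $N=B/\rho$, so that (M1) is an equality. Identify $\mu\in\mathbb R^2$ with the Euclidean vector $(\mu_1,\sqrt B\mu_2)$. Let $G$ be the form with eigenvalue $\eta$ in the direction of angle $\psi$ and eigenvalue $1$ in the perpendicular direction, and define $Q,R$ by (9). Then $Q,R\succeq0$, (M2) holds, and
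$$G_{11}=g(\psi),\quad G_{22}=Bg(\tfrac\pi2-\psi),\quad C=(1+B)g(\varphi-\psi),\quad\det G=\eta B,$$
$$\xi_1=\eta-(1-\eta)\frac{\sin\psi\,\sin(\varphi-\psi)}{\cos\varphi}.\tag{12}$$
The identities $\xi_1^2+\det G=CG_{11}$ and $G_{22}=\lambda+\xi_2^2/C$ show that the right side of (10) equals $F(\rho,\psi)$ and that (11) is (5).

**Lemma 3.** If a model for $\gamma$ exists, then $\gamma\ge\Gamma_0$. If $t\ge2$ and the model is strong, then $\gamma\ge\Gamma_1$. Moreover, for $t\ge2$ and every $\rho$,
$$\Gamma_1\le F(\rho,\varphi)=1+\eta\Big(\frac{1+1/B_\rho}{1-\rho}-1\Big).\tag{13}$$

*Proof.* Increase $A$ and $B$ until (M4) is an equality, and put $G=\operatorname{diag}(A,B)-R$. The eigenvalues of $G$ relative to $\operatorname{diag}(A,B)$ lie in $[\eta,1]$. Evaluating (M3) at $\mathbf 1$ gives $N>B$. Replacing $Q$ by $Q\mathbf 1\mathbf 1^TQ/Q[\mathbf 1]\preceq Q$ produces the matrix in (9). Hence (10) holds, and so does (11) if the model is strong.

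Next increase $N$ until (M1) is an equality, and scale so that $A=1$. Then $B=B_\rho$ with $\rho=B/N$.

For $0\le c\le1$, let $\lambda_c\ge\lambda$ be the largest number with
$$G_c:=\lambda_cff^T+c\,\xi\xi^T/C\preceq\operatorname{diag}(1,B).$$
The function $c\mapsto\lambda_c$ is concave and upper semicontinuous on $[0,1]$, hence continuous. The larger relative eigenvalue of $G_c$ is $1$. The smaller one is $0$ at $c=0$ and at least $\eta$ at $c=1$, so it equals $\eta$ for some $c>0$. Passing from $G$ to this $G_c$ multiplies $\xi$ and $C$ by $c$ and does not decrease $\lambda$. It therefore preserves (10) and (11). The resulting data are standard, which proves the first two claims.

For (13), take the standard data with $\psi=\varphi$ and $\gamma=F(\rho,\varphi)$. Then $Q+R=c\,(1,B)^T(1,B)$ for some $c>0$, and (M3) says that $c(1+B^2/N)\le1$. For $t\ge2$ we have $B^2\le B<N$. Hence $cB^2\le N/2\le rN$, which is (M5). ∎

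The compression produces a matrix $Q$ that may be indefinite. The next lemma repairs it without losing (M5).

**Lemma 4.** Let $t\ge2$. Suppose that $A,B,N>0$, $R\succeq0$ and a symmetric $Q$ satisfy (M1), (M2), and (M4) with equality. Suppose also that, for some $p\ge0$,
$$Q':=Q+pE\succeq0,\qquad Z:=\operatorname{diag}(A,N)-Q'-R\succeq0,\tag{14}$$
$$\max\{Q_{22},0\}+R_{22}\le rN.\tag{15}$$
Then $\gamma\ge\Gamma_1$.

*Proof.* Put $\omega=R\mathbf 1$ and $\Omega=R[\mathbf 1]$. Replace $R$ by $\omega\omega^T/\Omega\preceq R$, or by $0$ if $\Omega=0$. This preserves all hypotheses. By (M4), we can define $\lambda$ through
$$\operatorname{diag}(A,B)-R-(1-\theta)Q=\lambda ff^T .$$
Then
$$Z=\lambda ff^T+(N-B-p)E-\theta Q,\tag{16}$$
and $Q_{11}\ge0$ gives $\lambda\ge Z_{11}\ge0$. Write $(1-\theta)Q\mathbf 1=(x,C-x)^T$. By (M2), $C=A+B-\Omega>0$.

*Case 1: $x<0$.* Here $\omega=(A-x,B-C+x)^T\ne0$, so $\Omega>0$. Put
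$$Q^*=Q[\mathbf 1]\,E,\qquad\omega^*=(A,B-C)^T,\qquad R^*=\omega^*\omega^{*T}/\Omega.$$
Then (M4) remains an equality. Condition (M2) for $R$ reads
$$A+B-2C+x^2/A+(C-x)^2/B\le(1-\eta)\Omega.$$
It remains true when $x$ is replaced by $0$, which is (M2) for $R^*$. The new value of $\lambda$ is
$$\lambda^*=A-A^2/\Omega\ge A-R_{11}\ge\lambda.$$
From $Z[\mathbf 1]\ge0$ we get $N-B\ge\theta Q[\mathbf 1]$. Hence $\lambda^*ff^T+(N-B)E-\theta Q^*\succeq0$, which is (M3). Finally $Q_{22}=Q[\mathbf 1]-2(Q\mathbf 1)_1+Q_{11}\ge Q[\mathbf 1]$, so
$$Q^*_{22}+R^*_{22}=B-\lambda^*+\theta Q[\mathbf 1]\le B-\lambda+\theta Q_{22}=Q_{22}+R_{22}\le rN .$$
Thus $(A,B,N,Q^*,R^*)$ is a strong model, and Lemma 3 applies.

From now on assume $x\ge0$, and put $B'=B+(1-\theta)p$. Then $(A,B',N,Q',R)$ is a model with equality in (M4). As in Lemma 3, $B'<N$, and (M1) then gives $N\le A$.

Let $G'=\operatorname{diag}(A,B')-R$. Since $R$ has rank at most one, the relative eigenvalues of $G'$ are $1$ and some $\eta'\ge\eta$. With $o_1=\omega_1/A$ and $o_2=\omega_2/B'$, we have $Ao_1^2+B'o_2^2=(1-\eta')\Omega$, that is,
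$$Ao_1(1-\eta'-o_1)+B'o_2(1-\eta'-o_2)=0.\tag{17}$$

*Case 2: $o_1\le1-\eta'$.* This includes $R=0$. We have $(G'\mathbf 1)_1\ge\eta'A$ and $\det G'=\eta'AB'$. So (10), applied to $G'$, gives
$$\gamma\ge1+\frac{\eta A}{B'}+\frac{\eta(A+B')}{N-B'}.$$
Increase $N$ until (M1) is an equality for $(A,B',N)$. The right side decreases to $F(\rho,\varphi)$ with $\rho=B'/N$, and (13) applies.

In the remaining cases $o_1>1-\eta'>0$. By (17), $0<o_2<1-\eta'$. Since $B'<A$, it follows that $0<\omega_2<\omega_1$. Therefore
$$0\le R_{22}\le R_{12},\qquad(1-\theta)(Q'\mathbf 1)_2=B'(1-o_2)>0.\tag{18}$$

*Case 3: (18) holds and $Q_{12}\le0$.* Let $Q^*=\operatorname{diag}\big((Q\mathbf 1)_1,\max\{(Q\mathbf 1)_2,0\}\big)$. Then
$$0\preceq Q^*\preceq\operatorname{diag}(Q'\mathbf 1)=Q'+Q_{12}ff^T\preceq Q'.$$
Also $Q^*\mathbf 1\ge Q\mathbf 1$ and $Q^*_{22}\le\max\{Q_{22},0\}$. So $(A,B,N,Q^*,R)$ is a strong model.

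*Case 4: (18) holds and $Q_{12}>0$.* Put $\Delta=N/t$. If $Z_{22}\ge\Delta$, then $(A,B,N,Q',R)$ is already a strong model, so assume $Z_{22}<\Delta$. By (14) and (16),
$$\zeta:=-Z_{12}=Q_{12}+R_{12}=\lambda+\theta Q_{12}>Z_{11}.$$
Since $\zeta^2\le Z_{11}Z_{22}$, we get $\zeta<Z_{22}<\Delta$. Define a symmetric $Q^*$ by
$$Q^*_{11}=Q_{11}+\zeta^2\Big(\frac1{Z_{22}}-\frac1\Delta\Big),\qquad Q^*_{12}=Q_{12},\qquad Q^*_{22}=rN-R_{22}.$$
Condition (M5) is an equality. By (15), no entry of $Q$ has decreased, so (M4) holds. The matrix $\operatorname{diag}(A,N)-Q^*-R$ has off-diagonal entry $-\zeta$, second diagonal entry $\Delta$, and first diagonal entry at least $\zeta^2/\Delta$. So (M3) holds.

It remains to check that $Q^*\succeq0$. By $t\ge2$ and (18), $Q^*_{22}\ge\Delta-R_{12}>0$. Hence
$$\frac{Q_{12}}{Q^*_{22}}\le\frac{\zeta-R_{12}}{\Delta-R_{12}}\le\frac\zeta\Delta .$$
As $Q'_{22}=Q^*_{22}+\Delta-Z_{22}$, this gives
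$$\frac{Q_{12}^2}{Q^*_{22}}-\frac{Q_{12}^2}{Q'_{22}}\le\frac{\zeta^2(\Delta-Z_{22})}{\Delta^2}\le Q^*_{11}-Q_{11}.$$
Together with $Q_{11}\ge Q_{12}^2/Q'_{22}$, it proves $Q^*\succeq0$. Thus $(A,B,N,Q^*,R)$ is a strong model. ∎

**Lemma 5.** Work in setting (a) or (b). Let $Y$ satisfy $l_1\|x\|_2\le\|Yx\|_2\le l_2\|x\|_2$ on $\mathcal A_s$, with $l_1>0$. Suppose that $h\ne0$, $Yh=0$, and $z=Dh$ satisfies
$$\|z_{T^c}\|_q\le c\,k^{1/q-1/2}\|z_T\|_2\tag{19}$$
for some $|T|\le k$ and $c\ge1$. Then $c\,l_2/l_1\ge\sqrt\Gamma$.

*Proof.* Fix any $\gamma>(c\,l_2/l_1)^2$. We show that $\gamma\ge\Gamma$. Scale $D$ so that $\sigma_{\min}(D)=1$, and put
$$\mathcal G_0=(D^+)^TD^++I-DD^+,\qquad\mathcal M_0=l_2^{-2}(YD^+)^TYD^++I-DD^+ .$$
Then $\eta I\preceq\mathcal G_0\preceq I$ and $\mathcal M_0z=0$. For $s$-sparse $v$,
$$(l_1/l_2)^2\mathcal G_0[v]\le\mathcal M_0[v]\le\mathcal G_0[v].$$

Let $S$ be diagonal, with entries $1/c$ on $T$ and $1$ elsewhere. Put $\mathcal M=S\mathcal M_0S$. Obtain $\mathcal G$ from $S\mathcal G_0S$ by raising all eigenvalues below $\eta$ to $\eta$, so that $S\mathcal G_0S\preceq\mathcal G\preceq c^2S\mathcal G_0S$. Replace $z$ by $S^{-1}z$. Now (19) holds with $c=1$, and
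$$\eta I\preceq\mathcal G\preceq I,\qquad\mathcal Mz=0,\qquad\theta\mathcal G[v]\le\mathcal M[v]\le\mathcal G[v]\quad(\|v\|_0\le s).$$
In particular $\|z\|_0>s$.

Put $\mathcal Q=(\mathcal G-\mathcal M)/(1-\theta)$ and $\mathcal R=I-\mathcal G$. Then $0\preceq\mathcal R\preceq(1-\eta)I$, and
$$(\mathcal R+(1-\theta)\mathcal Q)z=z,\tag{20}$$
$$\mathcal Q[v]\ge0,\qquad(\mathcal Q+\mathcal R)[v]\le\|v\|_2^2\qquad(\|v\|_0\le s).\tag{21}$$

Let $\pi\in[0,1]^n$ have sum at most $s$, and let $v$ be supported where $\pi>0$. With $\chi$ from Lemma 1, the vector $(v_j\chi_j/\pi_j)_j$ is $s$-sparse and has mean $v$. Its covariance $\Sigma_v$ is a sum of matrices $xx^T$ with $x$ 2-sparse. Since $s\ge2$, (21) gives $p_v:=\operatorname{tr}(\mathcal Q\Sigma_v)\ge0$. Taking expectations in (21), and using $\mathcal R\succeq0$, we obtain
$$\mathcal Q[v]+p_v\ge0,\qquad\mathcal Q[v]+p_v+\mathcal R[v]\le\sum_{\pi_j>0}v_j^2/\pi_j .\tag{22}$$

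Take $\vartheta,\pi,A,B,N$ from Lemma 2, and put $b_j=\vartheta_jz_j$ and $a=z-b$. Define $2\times2$ matrices by
$$Q[\mu]=\mathbb E\,\mathcal Q[\mu_1a+\mu_2b],\qquad R[\mu]=\mathbb E\,\mathcal R[\mu_1a+\mu_2b].$$
Lemma 2 gives (M1), and (20) gives equality in (M4). By convexity,
$$(\mu_1a_j+\mu_2b_j)^2\le\big((1-\vartheta_j)\mu_1^2+\vartheta_j\mu_2^2\big)z_j^2,\tag{23}$$
which gives (M2).

Because $\pi_j=1$ on the support of $a$, we have $p_{\mu_1a+\mu_2b}=\mu_2^2p_b$. So (22) and (23) yield (14) with $p=\mathbb Ep_b$. Thus $(A,B,N,Q+pE,R)$ is a model, and Lemma 3 settles setting (a).

In setting (b), apply (22) also to $v=b$ with the probabilities $\pi'$. For each outcome this gives
$$\max\{\mathcal Q[b],0\}+\mathcal R[b]\le r\sum\vartheta_jz_j^2/\pi_j .$$
Taking expectations gives (15), and Lemma 4 finishes the proof. ∎

*Proof of Theorem 1.* Suppose that $h\ne0$, $Xh=0$ and $\|D(\beta+h)\|_q\le\|D\beta\|_q$. Let $T$ be the support of $D\beta$, and let $z=Dh$. The triangle inequality for $\|\cdot\|_q^q$ and Hölder's inequality give
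$$\|z_{T^c}\|_q\le\|z_T\|_q\le k^{1/q-1/2}\|z_T\|_2.$$
Lemma 5 with $Y=X$ and $c=1$ gives $(1+\delta_s)/(1-\delta_s)\ge\Gamma$, which contradicts (6). ∎

## B The Proof of Theorem 2

For standard data, put $W=Q+R$ and
$$\mathcal F=\{x\in[0,\infty)^2:\ W^{1/2}\operatorname{diag}(x_1,x_2/B)W^{1/2}\preceq I\}.$$
This set is closed and convex, and decreasing a coordinate does not leave it. A point with positive coordinates lies in $\mathcal F$ exactly when $W\preceq\operatorname{diag}(1/x_1,B/x_2)$. Condition (M3) says that $(1,\rho)\in\mathcal F$, and (M5) says that $(0,\rho/r)\in\mathcal F$. The construction will need the inclusion
$$\{x\in[0,1]^2:\ x_1+(t-1)x_2/\rho\le t\}\subseteq\mathcal F.\tag{24}$$
By convexity, (M3) and (M5) together imply (24).

**Lemma 6.** Assume $t\ge2$ and (7). Then (24) holds, with $\gamma=\Gamma_0$, for the standard data of some minimizer of $F$.

*Proof.* Put $V=N-B$, so that $F=1+\xi_1^2/(\eta B)+C/V$.

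*Step 1: choice of the minimizer.* For $\psi\in[\varphi,\pi]$, (12) gives $\xi_1\ge\eta$. Also $C\ge\eta(1+B)$, and both are equalities at $\psi=\varphi$. So there is a global minimizer with $\psi\in[0,\varphi]$. If $\kappa=1$, take $\psi=\varphi$. At this minimizer $\xi_1\ge0$. Otherwise, increasing $\psi$ until $\xi_1=0$ would decrease $F$.

Let $\alpha$ be the continuous increasing function with $\alpha(0)=0$ and $\tan\alpha(x)=\kappa\tan x$. It satisfies
$$\alpha'=\frac1{\kappa g},\qquad\frac\eta g=\eta+(1-\eta)\cos^2\alpha .$$
Put $\alpha_1=\alpha(\varphi-\psi)$, $\alpha_2=\alpha(\psi)$ and $\phi=\alpha_1+\alpha_2$. Then $\phi$ is the angle between $(1,0)^T$ and $\mathbf 1$ in the inner product $G$. With $c=\cot\phi=\xi_1/\sqrt{\det G}\ge0$ and $v=C/V$, we have $\gamma=1+c^2+v$.

*Step 2: variation of $\rho$.* Increase $\rho$ while holding $\varphi-\psi$ fixed. Then $\phi$ increases, so the derivative of $c^2$ is nonpositive. By stationarity, the derivative of $(1+B)/V$ is nonnegative. Equivalently, that of $(1+N)/(1+B)$ is nonpositive. Since $N=B^\nu/(t-1)$, this says $\nu(1+B)\le\rho+B$, or
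$$2(1-\rho)\le q(2-\rho+B).\tag{25}$$

Suppose that $t\ge3$ and $q\le1-1/t$. Since $B\le\rho/(t-1)$, (25) gives $\rho\ge2/(t+2)$. Hence $t\rho-B\ge(t-\frac12)\rho\ge1$.

Suppose instead that $q\le1/2$. Then $B\le\rho^3$, and (25) gives $3\rho+\rho^3\ge2$, so $\rho>0.55$. The concave function $2\rho-1-\rho^4$ is nonnegative at $0.55$ and at $1$. Hence $2\rho-1\ge\rho^4\ge B\rho/(t-1)$.

Using $x_2\le\rho/r$ in the first case and $x_2\le1$ in the second, we obtain
$$\rho-(1-\rho)x_2\ge\frac{B\rho}{t-1}\qquad\text{whenever }x_2\le\min\{1,\rho/r\}.\tag{26}$$

*Step 3: variation of $\psi$.* Differentiation gives
$$-\frac{\partial F}{\partial\psi}=\frac{2(\kappa^2-1)}\kappa\Big((v+2c^2)\sin\alpha_1\cos\alpha_1-c\cos2\alpha_1\Big).$$
For $\kappa>1$, stationarity implies $c\cos\alpha_1\ge(v+2c^2)\sin\alpha_1$. This also holds for $\kappa=1$, where $\alpha_1=0$. Thus
$$\frac{\cos\alpha_2}{\sin\phi}=c\cos\alpha_1+\sin\alpha_1\ge\gamma\sin\alpha_1 .$$
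Using $\sin^2\phi=\eta B/(Cg(\psi))$, we deduce
$$\frac{(\gamma-1)V}B\ge\frac CB=\frac{\eta+(1-\eta)\cos^2\alpha_2}{\sin^2\phi}\ge\eta+(1-\eta)\gamma\sin^2\alpha_1 .$$
Let $Z=\operatorname{diag}(1,N)-W=G+VE-Q\succeq0$. Its trace relative to $\operatorname{diag}(1,B)$ is
$$Z_{11}+\frac{Z_{22}}B=1+\eta+\frac VB-\frac\gamma{\gamma-1}\big(\eta+(1-\eta)\sin^2\alpha_1\big)\ge1 .$$
Also $(Z\mathbf 1)_1=-\xi_1/(\gamma-1)\le0$, so $Z_{22}-Z_{11}=Z[\mathbf 1]-2(Z\mathbf 1)_1\ge0$. Therefore
$$Z_{11}\le Z_{22},\qquad Z_{22}\ge B/(1+B).\tag{27}$$

*Step 4: the inclusion.* Since $\mathcal F$ is closed and stable under decreasing coordinates, it suffices to treat points with $0<x_1<1$, $x_2\le1$ and $x_1+(t-1)x_2/\rho=t$. Put
$$d_1=\frac1{x_1}-1>0,\qquad d_2=B\Big(\frac1\rho-\frac1{x_2}\Big)>0 .$$
We need $Z+\operatorname{diag}(d_1,-d_2)\succeq0$. By (26),
$$\frac1{d_2}-\frac1{d_1}-1-\frac1B=\frac{\rho-(1-\rho)x_2-B\rho/(t-1)}{B(x_2-\rho)}\ge0 .$$
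The matrix in question has a positive first diagonal entry. By (27), its determinant is at least
$$d_1d_2\big(Z_{22}(1/d_2-1/d_1)-1\big)\ge0.\qquad∎$$

*Proof of Theorem 2.* By the definition of $\Gamma_1$, or by Lemma 6, there are standard data that satisfy (24) with some $\gamma<(1+\delta)/(1-\delta)$.

Let $L=\lceil(t-1)k/\rho\rceil-1$ and $n=d=k+L$. Let $a$ equal $k^{-1/2}$ on the first $k$ coordinates, and let $b$ equal $\sqrt{B/L}$ on the last $L$ coordinates. Both vanish elsewhere. Then
$$\|b\|_q^q=L^{1-q/2}B^{q/2}<k^{1-q/2}=\|a\|_q^q.\tag{28}$$

For $v\in\mathbb R^n$, write its orthogonal projection onto $\operatorname{span}\{a,b\}$ as $\mu_1a+\mu_2b$. Define $\mathcal G[v]=\|v\|_2^2-R[\mu]$. This matrix has one eigenvalue $\eta$, and all its other eigenvalues are $1$. So $D=\mathcal G^{-1/2}$ has condition number $\kappa$.

Let $h=D^{-1}(a+b)$. Let $X$ be $\sqrt{1+\delta}$ times a matrix whose rows form an orthonormal basis of $h^\perp$. The vectors $\beta=D^{-1}a$ and $-D^{-1}b$ have the same image under $X$. By (28), $\beta$ is not a minimizer of (2).

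It remains to bound the isometry constant. We have $\|D^{-1}v\|_2^2=\mathcal G[v]$ and
$$\frac{\|XD^{-1}v\|_2^2}{1+\delta}=\mathcal G[v]-\frac{(\xi^T\mu)^2}C=\mathcal G[v]-(1-\theta)Q[\mu].\tag{29}$$
This gives the upper inequality in Definition 1.

Now let $v$ have $i$ nonzero entries in the first block and $j$ in the second, with $i+j\le\lceil tk\rceil+1$. Then
$$\frac ik+\frac{t-1}\rho\cdot\frac jL\le t(1+\varepsilon_k),$$
where $0\le\varepsilon_k=O(1/k)$ does not depend on $v$. By (24), the point $(i/k,j/L)/(1+\varepsilon_k)$ lies in $\mathcal F$. If $v',v''$ are the two blocks of $v$, the Cauchy–Schwarz inequality gives $\mu_1^2\le(i/k)\|v'\|_2^2$ and $B\mu_2^2\le(j/L)\|v''\|_2^2$. Hence $W[\mu]\le(1+\varepsilon_k)\|v\|_2^2$, and so
$$Q[\mu]\le\mathcal G[v]+\varepsilon_k\|v\|_2^2\le(1+\kappa^2\varepsilon_k)\mathcal G[v].$$
Thus (29) is at least $(\theta-\kappa^2\varepsilon_k)\mathcal G[v]$. Since $\theta>(1-\delta)/(1+\delta)$, the lower inequality in Definition 1 holds for large $k$. ∎

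## C The Proof of Theorem 3

Let $h=\hat\beta-\beta^*$, which we may assume is nonzero. Put $z=Dh$, $\delta=\delta_s$ and $\sigma=\sigma_k(D\beta^*)_q$. Feasibility and minimality give
$$\|Xh\|_2\le2\epsilon,\qquad\|z_{T^c}\|_q^q\le\|z_T\|_q^q+2\sigma^q,\tag{30}$$
where $T$ indexes the $k$ largest entries of $D\beta^*$ in magnitude. The second inequality remains true if $T$ indexes the $k$ largest entries of $z$, and we make that choice.

*Suppose that (19) holds.* Put $\tau=\|Xh\|_2/\|h\|_2$ and $Y=X-Xhh^T/\|h\|_2^2$. Then $Yh=0$, and $Y-X$ has operator norm $\tau$. If $\tau<\sqrt{1-\delta}$, Lemma 5 gives
$$c\,(\sqrt{1+\delta}+\tau)\ge\sqrt\Gamma\,(\sqrt{1-\delta}-\tau).$$
Otherwise this inequality is trivial. Hence $\tau\ge2/c_1$, and so $\|h\|_2\le c_1\epsilon$. By (30) and Hölder's inequality,
$$\|z\|_q^q\le2k^{1-q/2}\big(c_1\sigma_{\max}(D)\epsilon\big)^q+2\sigma^q .$$

*Suppose that (19) fails.* Put $U=\|z_{T^c}\|_q$. Then $\|z_T\|_q<U/c$, so (30) gives $U^q\le c_2\sigma^q$. Consequently $\|z\|_q^q\le2c_2\sigma^q$. Moreover
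$$\|z_T\|_2\le k^{1/2-1/q}U,\qquad\|z_{T^c}\|_\infty\le k^{-1/2}\|z_T\|_2\le k^{-1/q}U .$$
Thus $\|z_{T^c}\|_2^2\le\|z_{T^c}\|_\infty^{2-q}U^q\le k^{1-2/q}U^2$, and
$$\sigma_{\min}(D)\|h\|_2\le\|z\|_2\le\sqrt2\,c_2^{1/q}k^{1/2-1/q}\sigma .$$
Both claimed bounds hold in each case. ∎

## D The Proof of Theorem 4

We use the standard data, for which $B=\rho^{2/q-1}/u$ and $C\ge\eta$.

*Part 1.* Since $g\ge\eta$ and $B\le\rho/u$,
$$\kappa^2F\ge\frac{1+1/B}{1-\rho}\ge\frac u\rho+\frac{u+1}{1-\rho}\ge(\sqrt u+\sqrt{u+1})^2 .$$
The first inequality is strict if $\kappa>1$, because $g(\psi)$ and $g(\varphi-\psi)$ cannot both equal $\eta$. The second is strict if $q<1$. The claim follows because the minimum of $F$ is attained.

*Part 2.* The right side of (10) equals $F$, so
$$F-1\ge\frac\eta{N-B}=\frac{\eta u}{\rho^{2/q-2}(1-\rho)}\ge\frac{\eta u(2-q)}q\ge\frac{\eta u}q .$$
Here we used $\rho^j(1-\rho)\le1/(j+1)$ for $j\ge0$.

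For the upper bound, take $\rho=1-q/2$ in (13). Then $\rho^{2/q-1}\ge1/e$, and $u\ge1$ because $t\ge2$. Hence
$$\Gamma_1-1\le2\eta(1+eu)/q\le8\eta u/q.$$

*Part 3.* For $q=1$ we have $N=1/(t-1)$, $B=\rho/(t-1)$ and $\lambda=\eta B/C\le B$. If (10) and (11) hold, then $\kappa^2(\gamma-1)\ge(t-1)/(1-\rho)$ and
$$\sqrt\eta\le\sqrt C=\frac{\xi_1+\xi_2}{\sqrt C}\le\sqrt{\gamma-1}\,\big(\sqrt B+t^{-1/2}\big).$$
Therefore
$$\kappa^2(\Gamma_1-1)\ge\inf_{0<\rho<1}\max\Big\{\frac{t-1}{1-\rho},\ \big(\sqrt{B_\rho}+t^{-1/2}\big)^{-2}\Big\}>t-1,$$
and the infimum does not depend on $\kappa$.

On the other hand, fix $\rho$ and let $\kappa\to\infty$. By (12), $\xi_1$ vanishes at some $\psi=\varphi-O(\eta)$. There $C=(1+B)(\eta+O(\eta^2))$, so
$$\kappa^2(F-1)\to\frac{(1+B)(t-1)}{1-\rho}.$$
Letting $\rho\to0$ gives $\limsup_{\kappa\to\infty}\kappa^2(\Gamma_0-1)\le t-1$. Hence $\Gamma_0<\Gamma_1$ for large $\kappa$. ∎
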